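# Instance-Optimal Error-in-Variables System Identification beyond Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a given stable linear system whose state is observed in noise of unknown covariance. Up to logarithms, a small operator-norm error $\epsilon$ costs $\mathcal C/\epsilon^2$ samples, where $\mathcal C$ is an explicit function of the system. A polynomial-time estimator attains this bound. A local lower bound matches it for every autonomous system with invertible dynamics, and for systems with inputs under a nondegeneracy condition. Instrumental variable estimators can be suboptimal by a factor as large as the state dimension, however the instrument is built from inputs and past observations. For a random system with $n$ states and $m\le n$ inputs, $\mathcal C\asymp n^2/(m+1)$, whereas their asymptotic cost is at least of order $n^3/(m+1)^2$. For the same systems, our estimator attains the noiseless Frobenius-norm rate up to logarithms.

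## I. Introduction

Linear models of neural populations, power networks and climate fields are fitted to sensor data. The sensors are noisy, and their noise covariance is seldom known. We ask how many additional samples this costs.

When the state is observed exactly, the problem is well understood. Least squares learns a system with $n$ states and $m$ inputs from $\tilde{\mathcal O}((n+m)/\epsilon^2)$ samples [2], [3], and bounds adapted to each individual system are available [4], [5]. For general partial observations, Ho–Kalman methods give finite-sample guarantees with a worse dependence on the dimension [6].

Between these cases lies the error-in-variables (EIV) model
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \hat x_t=x_t+\eta_t. \tag{1}$$
Zhang, Zhang, Liu and Li [1] analyzed two estimators for it. Their bias-compensated estimator needs an accurate estimate of the covariance of $\eta_t$. Their instrumental variable (IV) estimator does not. Its error is $\tilde{\mathcal O}(\phi_A^{-1}\sqrt{(n+m)/T})$ once the trajectory length $T$ exceeds order $n(n+m)^2/\phi_A^2$, where $\phi_A$ is the smallest singular value of $A$. They ask whether another instrument could avoid the requirement $\phi_A>0$.

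Their rate agrees with the noiseless one if $\phi_A$ is a constant. For a random matrix of bounded norm, however, $\phi_A\asymp1/n$, and the error bound is informative only after $n^3$ samples. This loss could be due to the instrument, to the IV principle, or to the problem itself.

This paper separates these causes. We define a complexity $\mathcal C$ for each system, construct an estimator with error $\tilde{\mathcal O}(\sqrt{\mathcal C/T})$ (Theorem 1), and prove a matching local lower bound (Theorem 3). With $H=AA^\top+BB^\top$, the coefficient of $1/\epsilon^2$ in the sample complexity is as follows, up to logarithms.

| | General system | Random system, $m\le n$ |
|---|---|---|
| No observation noise | $n+m$ | $n$ |
| IV guarantee of [1] | $(n+m)/\phi_A^2$ | $n^3$ |
| Any IV estimator, as $\epsilon\to0$ | at least $n\lVert H^{-1}\rVert$ | at least $n^3/(m+1)^2$ |
| Optimal (this paper) | $\mathcal C$ | $n^2/(m+1)$ |

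A typical autonomous system therefore pays a factor $n$ for the unknown noise, and IV pays an avoidable second factor $n$. The unavoidable loss is confined to few directions: in Frobenius norm it is at most logarithmic (Theorem 2).

The gain comes from the symmetry of the state covariance, which IV ignores. It is classical that likelihood and covariance-matching methods can improve the asymptotic variance of IV in a fixed EIV model [7]–[9]. Econometricians likewise use covariance restrictions as additional moment conditions [10], [11]. Other non-asymptotic IV results concern confidence regions [12] or nonlinear models of fixed dimension [13]. To our knowledge, the formula for $\mathcal C$, the polynomial gap to IV, and an estimator that works from $T\approx\mathcal C$ onward are new. The last point is the main difficulty, because at that sample size the error in the sample covariances can far exceed their smallest singular values.

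*Notations.* The symbols $\lesssim,\gtrsim,\asymp$ and the constants $c,c_0,c_1$ depend only on the constants $\psi,\rho$ of Assumption 1. Between positive semidefinite matrices, the symbols refer to the Loewner order. A tilde also hides logarithms. We write $\|\cdot\|$ for the Euclidean or operator norm, $\sigma_k$ for the $k$-th largest singular value, and $M^\dagger$ for the pseudoinverse. For subspaces $L'\subseteq L$, $\Pi_L$ is the orthogonal projector onto $L$ and $L\ominus L'=L\cap L'^\perp$.

## II. Problem Setup & Preliminary

### A. System Model & Learning Objective

In (1), the sequences $u_t\sim\mathcal N(0,\Sigma_u)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ are i.i.d. and mutually independent. The autonomous case is $m=0$. The state is stationary with covariance $P$, so
$$P=APA^\top+B\Sigma_uB^\top+\Sigma_w,\qquad \Gamma:=\mathbb E\,\hat x_{t+1}\hat x_t^\top=AP. \tag{2}$$
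All of $\mathcal M=(A,B,\Sigma_w,\Sigma_u,\Sigma_\eta)$ is unknown. We observe $\hat x_0,\dots,\hat x_T$ and $u_0,\dots,u_{T-1}$ and estimate $A$ and $B$.

### B. Assumptions

**Assumption 1.** For some $\psi\ge1$ and $\rho\in(0,1)$, we have $\|A^t\|\le\psi\rho^t$ for all $t\ge0$ and $\|B\|\le\psi$. The eigenvalues of $\Sigma_w,\Sigma_u,\Sigma_\eta$ lie in $[1/\psi,\psi]$.

**Assumption 2.** The matrix $H=AA^\top+BB^\top$ is invertible.

Assumption 1 gives $P\asymp I$. Assumption 2 holds if $A$ is invertible or if $(A,B)$ is controllable. No constant below depends on $\|H^{-1}\|$.

### C. The Complexity of a System

Let $S=H+\Sigma_wA^\top A\Sigma_w$, and let $0<s_1\le\dots\le s_n\le1$ be the eigenvalues of $S^{-1}H$. Define
$$\boxed{\ \mathcal C=\sum_{k=1}^n\big\|(H+s_kS)^{-1}\big\|.\ } \tag{3}$$
A direction in which $H$ is small is barely correlated with the past. A direction in which $S$ is small is barely correlated with both the past and the future.

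**Lemma 1.**

(a) $H\asymp H_0:=\Gamma\Gamma^\top+BB^\top$ and $S\asymp S_0:=H_0+\Gamma^\top\Gamma$. Using $(H_0,S_0)$ in (3) changes $\mathcal C$ by at most a constant factor.

(b) $\frac12\max\{\operatorname{tr}H^{-1},\,n\|S^{-1}\|\}\le\mathcal C\le\min\{n\|H^{-1}\|,\ \|S\|\|S^{-1}\|\operatorname{tr}H^{-1}\}$.

(c) For $\lambda\in(0,1]$, put $K_\lambda=H+\lambda S$ and $d_\lambda=\lambda\operatorname{tr}(SK_\lambda^{-1})$. Then $d_\lambda\ge\lambda n/2$ and $d_\lambda\|K_\lambda^{-1}\|\le\mathcal C$.

In particular, $\mathcal C\asymp\operatorname{tr}H^{-1}$ when $S$ is well conditioned. The proofs for this section are in Appendix I.

### D. The Limit of Instrumental Variables

Write $\hat z_t=(\hat x_t;u_t)$. An instrument $i_t\in\mathbb R^{n+m}$ defines the estimator
$$[\hat A_{\rm IV}\ \ \hat B_{\rm IV}]=\Big(\sum_t\hat x_{t+1}i_t^\top\Big)\Big(\sum_t\hat z_ti_t^\top\Big)^{-1}.$$
The choice in [1] is $i_t=(\hat x_{t-1};u_t)$.

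**Proposition 1.** Under Assumptions 1 and 2, let $i_t$ be any time-invariant, square-integrable, possibly nonlinear function of $(\hat x_s)_{s\le t-1}$ and $(u_s)_{s\le t}$ such that $\mathbb E\hat z_ti_t^\top$ is invertible. Then
$$\liminf_{T\to\infty}\ \mathbb P\Big(\|\hat A_{\rm IV}-A\|^2\ge c\,n\|H^{-1}\|/T\Big)\ge0.9 .$$

Thus IV always pays the bound $n\|H^{-1}\|$ of Lemma 1(b), which can exceed $\mathcal C$ by a factor of order $n$.

## III. The Two-Sided Estimator

### A. The Estimator and Its Design Rationale

If $b$ is the weakest direction of $H$, then IV estimates all $n$ entries of the column $Ab$ poorly. A fixed row $a^\top A$ is much easier, with squared error about $\operatorname{tr}H^{-1}/T$. Since $P$ is symmetric,
$$A\Gamma^\top=APA^\top=\Gamma A^\top. \tag{4}$$
Hence $Ab=\Gamma(A^\top a)$ whenever $b=\Gamma^\top a$, so a difficult column can be computed from a row. The estimator alternates between IV and (4), and each round halves the dimensions of the unknown block of $A$.

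**Batches.** Fix $\delta\in(0,1/3]$. Put $\ell=\log(T/\delta)$ and $\gamma=\lceil c\ell\rceil$ for a sufficiently large $c$. Keep the windows $(\hat x_{t-1},u_{t-1},\hat x_t,\hat x_{t+1})$ at times $t=1,1+\gamma,1+2\gamma,\dots$. Split them into $1+3(\lfloor\log_2n\rfloor+1)$ batches of equal size $N$, discarding any remainder.

From the first batch, compute the sample average $\hat\Gamma$ of $\hat x_{t+1}\hat x_t^\top$ and the least-squares coefficient $\hat B$ of $\hat x_t$ on $u_{t-1}$.

For any other batch, let $Z$, $X$ and $X_+$ have columns $(\hat x_{t-1};u_{t-1})$, $\hat x_t$ and $\hat x_{t+1}$. Compress the batch to
$$\hat M=XO/\sqrt N,\qquad \hat Y=X_+O/\sqrt N,\qquad\text{where } O=Z^\top(ZZ^\top)^{-1/2}.$$
Then $\hat Y\hat M^\dagger$ is the usual two-stage least-squares estimate of $A$.

**Rounds.** Start with $L=R=\mathbb R^n$. While $r=\dim L=\dim R\ge1$, set $r'=\lfloor r/2\rfloor$, take three fresh batches, and write $\hat A_j=\hat Y_j\hat M_j^\dagger$ for $j=1,2$.

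1. *Forward step.* Let $R'\subseteq R$ be spanned by the top $r'$ right singular vectors of $\hat M_1^\dagger$ restricted to $R$, and let $\alpha$ be the next singular value. Record the block $\Pi_L\hat A_1\Pi_{R\ominus R'}$.

2. *Backward step.* Let $L'\subseteq L$ be spanned by the top $r'$ right singular vectors of $\hat M_2^\dagger\hat\Gamma^\top$ restricted to $L$, and let $\beta$ be the next singular value. Let $\lambda$ be the largest of $1,\frac12,\frac14,\dots$ with $\lambda\beta^2\le1$. Compute
$$\hat K=\hat M_3\hat M_3^\top+\lambda\hat\Gamma^\top\hat\Gamma,\qquad \tilde A=\big(\hat Y_3\hat M_3^\top+\lambda\hat\Gamma\hat A_2^\top\hat\Gamma\big)\hat K^{-1}. \tag{5}$$
Record the block $\Pi_{L\ominus L'}\tilde A\Pi_{R'}$.

3. Replace $(L,R)$ by $(L',R')$.

The output $\hat A$ is the sum of the recorded blocks, omitting any whose norm exceeds $2\psi$. The procedure runs in polynomial time, and its only parameters are $\psi,\rho,\delta$.

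### B. Theoretical Guarantee

**Theorem 1.** Under Assumptions 1 and 2, there is a constant $c_1$ such that if $T\ge c_1\ell^3(\mathcal C+m)$, then with probability at least $1-\delta$,
$$\|\hat A-A\|\lesssim\ell^2\sqrt{\frac{\mathcal C}{T}}+\ell^3\,\frac{m\|H^{-1}\|}{T},\qquad \|\hat B-B\|\lesssim\ell^2\sqrt{\frac{n+m}{T}}.$$

The second term for $\hat A$ is the familiar many-instrument bias [14]. It is of lower order in $T$ and vanishes for autonomous systems.

The estimator is also accurate in Frobenius norm when $T\ll\mathcal C$. Let $h_1\le\dots\le h_n$ be the eigenvalues of $H$, and put $\mathcal F=\max_k(k+m)^2/h_k$.

**Theorem 2.** Under Assumptions 1 and 2, there is a constant $c_1$ such that if $T\ge c_1\ell^3(n+m)\|S^{-1}\|$, then with probability at least $1-\delta$,
$$\|\hat A-A\|_F^2\lesssim\ell^4\,\|S^{-1}\|\,\mathcal F/T.$$

Theorem 2 and the two lemmas below are proved in Appendix II.

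### C. Proof of Theorem 1

We reduce each batch to a Gaussian matrix model (Step 1) and bound each block by observed quantities (Step 2). We then compare those quantities with $\mathcal C$ (Step 3) and add up the blocks (Step 4).

We use three standard facts. The first two are Gaussian covariance concentration and the Chevet–Gordon inequality with Gaussian concentration [15].

- **(G1)** The sample covariance of $N\ge p+\ell$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$ has error $\lesssim\|\Sigma\|\sqrt{(p+\ell)/N}$ with probability at least $1-2e^{-\ell}$.
- **(G2)** If $G$ is a standard Gaussian matrix with $r$ rows and $\Theta$ is fixed with $\|\Theta\|\le1$, then $\|G\Theta\|\le\sqrt r+\|\Theta\|_F+\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$.
- **(G3)** If $\Sigma_1,\Sigma_2\gtrsim I$, then $\mathrm{KL}(\mathcal N(0,\Sigma_1)\|\mathcal N(0,\Sigma_2))\lesssim\|\Sigma_1-\Sigma_2\|_F^2$.

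For (G3), the symmetrized divergence is $\frac12\operatorname{tr}(\Sigma_1^{-1}D\Sigma_2^{-1}D)$ with $D=\Sigma_1-\Sigma_2$. The covariance of the data is $\gtrsim I$. Indeed, a linear form with coefficients $a$ on the observations and $b$ on the inputs has standard deviation at least $\max\{\|a\|/\sqrt\psi,\ \|b\|/\sqrt\psi-c\|a\|\}$.

We will intersect $\mathcal O(\log^2T)$ events, each failing with probability $\mathcal O(e^{-\ell})=\mathcal O(\delta/T)$. For large $c_1$, their total failure probability is at most $\delta/2$.

*Step 1: Reduction to a Gaussian matrix model.* Steps 1 and 2 use only that $T$ is at least a large multiple of $\ell^3(n\|S^{-1}\|+m)$. This follows from Lemma 1(b). It gives $n+m\le T/3$ and $N\gtrsim T/\ell^2$.

The covariance of the retained windows differs from its block-diagonal part by $\lesssim T^2\rho^{2\gamma}$ in squared Frobenius norm. By (G3) and Pinsker's inequality, we may treat the windows as independent at a cost of $\delta/2$ in probability.

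Within a window, let $i=(\hat x_{t-1};u_{t-1})$ and $\Phi=[\Gamma(P+\Sigma_\eta)^{-1}\ \ B]$. Gaussian regression and (1) give
$$\hat x_t=\Phi i+v,\qquad \hat x_{t+1}=A\hat x_t+e,\qquad e=Bu_t+w_t+\eta_{t+1}-A\eta_t .$$
The pair $(v,e)$ is jointly Gaussian and independent of $i$, and both $v$ and $e$ have covariance $\asymp I$. Since $O$ has orthonormal columns, conditionally on $Z$ we have
$$\hat M=M+V,\qquad \hat Y=A\hat M+W,\qquad M=\Phi(ZZ^\top/N)^{1/2}, \tag{6}$$
where the $n+m$ columns of $(V;W)$ are independent copies of $(v;e)/\sqrt N$. Thus $\hat M$ has full row rank almost surely, and $\hat A_j-A=W_j\hat M_j^\dagger$.

By (G1), $MM^\top\asymp H$ in every batch, the stated bound on $\hat B$ holds, and
$$\|\hat\Gamma-\Gamma\|^2\lesssim(n+\ell)/N. \tag{7}$$
The right side is at most a small multiple of $1/\|S^{-1}\|$. Lemma 1(a) then gives $H+\hat\Gamma^\top\hat\Gamma\asymp S$. Consequently,
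$$\hat\Gamma^\top\hat\Gamma\lesssim S,\qquad MM^\top+\lambda\hat\Gamma^\top\hat\Gamma\asymp K_\lambda\quad\text{for }0<\lambda\le1. \tag{8}$$

*Step 2: Error of one round.* The noise $W$ is correlated with $\hat M$ and has norm about $\sqrt{(n+m)/N}$. On the data-dependent directions that matter in a round, it behaves like a much smaller matrix.

**Lemma 2.** In model (6), fix subspaces $L,R$ of dimension at most $r$ and a matrix $F\in\mathbb R^{n\times n}$. Put
$$\hat K=\hat M\hat M^\top+FF^\top,\qquad \hat d=\operatorname{tr}(F^\top\hat K^{-1}F),\qquad \theta=\min\big\{\sqrt{m/N},\ m\|\hat M^\dagger\|/N\big\}.$$
With probability at least $1-2e^{-\ell}$, every $b\in R$ satisfies
$$\|\Pi_LW\hat M^\top\hat K^{-1}b\|\lesssim\Big(\sqrt{(r+\hat d+\ell)/N}+\theta\Big)\sqrt{b^\top\hat K^{-1}b}.$$

Condition on the first batch and the earlier rounds, so that $\hat\Gamma,L,R$ are fixed. From now on, $\theta$ denotes the largest of its three values in the round. Lemma 2 for batch 1, with $F=0$, gives
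$$\|\Pi_L(\hat A_1-A)\Pi_{R\ominus R'}\|\lesssim\Big(\sqrt{(r+\ell)/N}+\theta\Big)\alpha. \tag{9}$$

For the backward step, take unit vectors $a\in L\ominus L'$ and $b\in R'$. Put $q=\sqrt\lambda\,\hat\Gamma\hat K^{-1}b$, so that $\|q\|^2\le\|\hat K^{-1}\|$. By (5) and (6),
$$a^\top(\tilde A-A)b=a^\top W_3\hat M_3^\top\hat K^{-1}b+\sqrt\lambda\,q^\top W_2\hat M_2^\dagger\hat\Gamma^\top a+\sqrt\lambda\,a^\top(\hat\Gamma A^\top-A\hat\Gamma^\top)q .$$
We apply Lemma 2 for each fixed dyadic $\lambda\in[T^{-2},1]$ and take a union bound. The three terms are bounded as follows.

- For the first, use batch 3 with $F=\sqrt\lambda\,\hat\Gamma^\top$.
- For the second, condition on batch 3. Use batch 2 with $F=0$ and the subspaces $\hat\Gamma\hat K^{-1}R$ and $\hat\Gamma^\top L$ in place of $L$ and $R$. The selected $\lambda$ satisfies $\sqrt\lambda\|\hat M_2^\dagger\hat\Gamma^\top a\|\le\sqrt\lambda\beta\le1$. So this term is $\lesssim(\sqrt{(r+\ell)/N}+\theta)\|q\|$.
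- By (4) and (7), the third is $\lesssim\sqrt{\lambda(n+\ell)/N}\,\|q\|$.

Write $\hat d=\lambda\operatorname{tr}(\hat\Gamma^\top\hat\Gamma\hat K^{-1})$. If the selected $\lambda$ is at least $T^{-2}$, we obtain
$$\|\Pi_{L\ominus L'}(\tilde A-A)\Pi_{R'}\|\lesssim\Big(\sqrt{(r+\hat d+\lambda n+\ell)/N}+\theta\Big)\|\hat K^{-1}\|^{1/2}. \tag{10}$$

*Step 3: Comparison with $\mathcal C$.* Controlling $\hat M^\dagger$ by Weyl's inequality would require $N\gtrsim n\|H^{-1}\|$, which is the IV sample size. The next lemma requires only the trace.

**Lemma 3.** Let $\hat M=M+V$ have $n$ rows, where the columns of $V$ are i.i.d. centered Gaussian with covariance at most $\nu^2I$. Fix $\Lambda\succeq0$, and put $K=MM^\top+\Lambda\succ0$ and $\hat K=\hat M\hat M^\top+\Lambda$. If $\ell\ge\log(3n)$ and $\nu^2\ell\operatorname{tr}K^{-1}\le1/100$, then with probability at least $1-3e^{-\ell}$,
$$\operatorname{tr}\hat K^{-1}\le3\operatorname{tr}K^{-1},\qquad \operatorname{tr}(\Lambda\hat K^{-1})\le3\operatorname{tr}(\Lambda K^{-1}),\qquad \|\hat K^{-1}\|\le9\|K^{-1}\|.$$

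Here $\nu^2\lesssim1/N$, and $\operatorname{tr}K^{-1}\lesssim\operatorname{tr}H^{-1}\le2\mathcal C$ for every $\Lambda$. So the lemma applies to every batch. Taking $\Lambda=0$ gives
$$r\alpha^2\le2\|\hat M_1^\dagger\|_F^2\lesssim\mathcal C,\qquad \alpha^2,\ \beta^2\lesssim\|H^{-1}\|\le2\mathcal C,\qquad \theta\lesssim m\|H^{-1}\|^{1/2}/N.$$
In particular, the selected $\lambda$ is at least $T^{-2}$.

Next take $\Lambda=\lambda\hat\Gamma^\top\hat\Gamma$ for each dyadic $\lambda\ge T^{-2}$, and use (8). For batch 3, we get $\hat d\lesssim d_\lambda$ and $\|\hat K^{-1}\|\lesssim\|K_\lambda^{-1}\|$. For batch 2, we get
$$\sum_k\frac{\lambda\beta_k^2}{1+\lambda\beta_k^2}\lesssim d_\lambda,\qquad\text{where }\beta_k=\sigma_k(\hat M_2^\dagger\hat\Gamma^\top).$$

If the selected $\lambda$ is less than 1, then $2\lambda\beta^2>1$. More than $r/2$ terms of this sum then exceed $1/3$, so $r\lesssim d_\lambda$. If $\lambda=1$, then $r\le n\le2d_1$. In both cases, Lemma 1(c) gives
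$$(r+\hat d+\lambda n)\|\hat K^{-1}\|\lesssim d_\lambda\|K_\lambda^{-1}\|\le\mathcal C.$$
Therefore (9) and (10) are both $\lesssim\sqrt{\ell\mathcal C/N}+m\|H^{-1}\|/N$.

*Step 4: Summing the blocks.* The identity
$$\Pi_LA\Pi_R=\Pi_LA\Pi_{R\ominus R'}+\Pi_{L\ominus L'}A\Pi_{R'}+\Pi_{L'}A\Pi_{R'}$$
telescopes, so the true blocks sum to $A$. Each has norm at most $\psi$. Omitting an estimate of norm above $2\psi$ therefore reduces its error, and every block error is then at most $3\psi$.

The forward blocks have mutually orthogonal row spaces, and the backward blocks have mutually orthogonal column spaces. Within each family, the squared norm of the sum is at most the sum of the squared norms. There are $\mathcal O(\ell)$ rounds, so
$$\|\hat A-A\|\lesssim\sqrt\ell\,\Big(\sqrt{\ell\mathcal C/N}+m\|H^{-1}\|/N\Big).$$
Substituting $N\gtrsim T/\ell^2$ proves the theorem. ∎

## IV. The Lower Bound

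### A. The Construction and Its Design Rationale

The hard alternatives move variance between the state and the observation noise, while keeping the observed covariances at lags zero and one fixed. For a small symmetric matrix $\Delta$, keep $B$ and $\Sigma_u$ and define $\mathcal M_\Delta$ by
$$P'=(P^{-1}+\Delta)^{-1},\qquad A'=A+\Gamma\Delta,$$
$$\Sigma_w'=P'-A'P'A'^\top-B\Sigma_uB^\top,\qquad \Sigma_\eta'=\Sigma_\eta+P-P'.$$

If $\|\Delta\|$ is below a small constant, every parameter moves by $\mathcal O(\|\Delta\|)$. Since $\|(A+D)^t\|\le\psi(\rho+\psi\|D\|)^t$, Assumption 1 holds with constants $2\psi$ and $(1+\rho)/2$. The new state covariance is $P'$, and $A'P'=\Gamma$. Thus $H_0$ and $S_0$ are unchanged, and $\mathcal M_\Delta$ has complexity $\asymp\mathcal C$ by Lemma 1(a).

### B. Theoretical Guarantee

**Theorem 3.** Let $\mathcal M$ satisfy Assumptions 1 and 2. Suppose that $m=0$ or that $\sigma_{\lceil n/2\rceil}(A)\ge1/\psi$. There is a constant $c>0$ such that if
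$$\epsilon\le c\,\|S^{-1}\|^{-1/2}\qquad\text{and}\qquad T\le\frac{c\,\mathcal C}{\epsilon^2\log(2+\mathcal C)},$$
then every estimator has $\|\hat A-A'\|>\epsilon$ with probability at least $1/3$ under some $\mathcal M_\Delta$ with $\|\Delta\|\lesssim\epsilon\|S^{-1}\|^{1/2}$.

The estimator in Theorem 3 may depend on $\mathcal M$. For autonomous systems, Theorems 1 and 3 show that the local sample complexity is $\tilde\Theta(\mathcal C/\epsilon^2)$ throughout this range of $\epsilon$. For the systems with inputs covered by Theorem 3, the same holds for learning $A$ when $\epsilon m\|H^{-1}\|\lesssim\mathcal C$. This is automatic for $\epsilon\le1/m$.

### C. Proof of Theorem 3

*Step 1: Information in a perturbation.* Put $M_0=[\Gamma\ \ B]$, so that $M_0M_0^\top=H_0$. The only covariances of the data that change under $\mathcal M_\Delta$ are
$$\mathbb E\,\hat x_{t+k+1}(\hat x_t;u_t)^\top=A'^k[\Gamma\ \ B\Sigma_u],\qquad k\ge1.$$
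We have
$$(A'^k-A^k)M_0=\sum_{j=0}^{k-1}A'^{\,k-1-j}\,\Gamma\Delta\,A^jM_0,$$
and $A^j=\Gamma P^{-1}A^{j-1}$ for $j\ge1$. This difference therefore has Frobenius norm $\lesssim k(\frac{1+\rho}2)^k\|\Gamma\Delta M_0\|_F$. By (G3), the laws of the data satisfy
$$\mathrm{KL}(\mathcal M_\Delta\|\mathcal M)\lesssim T\,\|\Gamma\Delta M_0\|_F^2. \tag{11}$$

*Step 2: Choice of scale.* In this proof, $s_k$ denotes the eigenvalues of $S_0^{-1}H_0$, and $\kappa_k=\|(H_0+s_kS_0)^{-1}\|$. Then $\sum_k\kappa_k\asymp\mathcal C$. Let $k_0$ count the $s_k$ that are at most $1-c_0$. For a suitable constant $c_0>0$, we claim that $k_0\ge1$ and $n/k_0\lesssim\log(2+\mathcal C)$.

If $m=0$, take $c_0=1/3$. Then
$$1=\frac{\det(\Gamma\Gamma^\top)}{\det(\Gamma^\top\Gamma)}=\prod_k\frac{s_k}{1-s_k}\ge s_1^{k_0}\,2^{n-k_0}.$$
The claim follows because $s_1\gtrsim1/\|H^{-1}\|\ge1/(2\mathcal C)$.

If $\sigma_{\lceil n/2\rceil}(A)\ge1/\psi$, then $\|\Gamma a\|^2\ge c_0\,a^\top S_0a$ on a subspace of dimension $\lceil n/2\rceil$. Hence $k_0\ge n/2$.

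Choose $k\le k_0$ maximizing $k\kappa_k$. Since $\kappa_j$ is nonincreasing,
$$\mathcal C\lesssim k\kappa_k\Big(\sum_{j\le k_0}\frac1j+\frac n{k_0}\Big)\lesssim k\kappa_k\log(2+\mathcal C). \tag{12}$$

*Step 3: Testing.* Let $\mathcal V$ be spanned by the first $k$ eigenvectors of $S_0^{-1}H_0$, with the norm $|a|_S=(a^\top S_0a)^{1/2}$. Every $a\in\mathcal V$ satisfies
$$a^\top H_0a\le s_k|a|_S^2,\qquad c_0|a|_S^2\le\|\Gamma a\|^2\le|a|_S^2 .$$
Let $b$ be a unit vector with $b^\top(H_0+s_kS_0)b=1/\kappa_k$. Put $\tau=33\epsilon/\sqrt{c_0}$ and $\Delta_a=\tau(ab^\top+ba^\top)$. For $a\in\mathcal V$ with $|a|_S\le1$, we have $\|\Delta_a\|\lesssim\epsilon\|S^{-1}\|^{1/2}$ and
$$\|\Gamma\Delta_aM_0\|_F^2\le2\tau^2\big(\|\Gamma a\|^2\,b^\top H_0b+\|\Gamma b\|^2\,a^\top H_0a\big)\le2\tau^2/\kappa_k. \tag{13}$$
By (11), (12) and the bound on $T$, the divergence is at most $k/10$ when $c$ is small.

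Suppose $k\ge2$. By comparison of volumes, the $|\cdot|_S$-unit ball of $\mathcal V\cap b^\perp$ contains $16^{k-1}$ points at mutual distance at least $1/16$. For two of them,
$$\|\Gamma(\Delta_a-\Delta_{a'})b\|=\tau\|\Gamma(a-a')\|>2\epsilon.$$
Fano's inequality gives an error probability of at least $1-\frac{k/10+\log2}{(k-1)\log16}>\frac13$.

Suppose $k=1$, and take $a\in\mathcal V$ with $|a|_S=1$. If $\|\Gamma b\|\|a\|\le\|\Gamma a\|/2$, then $\Delta=\Delta_a$ satisfies $\|\Gamma\Delta\|\ge\tau\sqrt{c_0}/2>2\epsilon$. Otherwise $\|\Gamma b\|\gtrsim\|S^{-1}\|^{-1/2}$, and we take $\Delta=\tau bb^\top/\|\Gamma b\|$. This choice has $\|\Gamma\Delta\|=\tau>2\epsilon$ and $\|\Delta\|\lesssim\epsilon\|S^{-1}\|^{1/2}$, and it obeys the final bound in (13). In either case, Pinsker's inequality bounds the total variation between $\mathcal M_\Delta$ and $\mathcal M$ by $1/3$. The error probability is then at least $1/3$ under one of them. ∎

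## V. Examples

**Normal dynamics.** If $A$ is normal and $\Sigma_w=I$, then $S\preceq2H$, so $\mathcal C\asymp n\|H^{-1}\|$. In this case symmetry does not improve the order of the error.

**A ring with one weak link.** The simulations in [1] use $0.8$ times a cyclic shift. Replace one of its nonzero entries by $\phi\in(0,0.8]$, and take $n\ge2$, $m=0$, $\Sigma_w=I$. The diagonal matrices $AA^\top$ and $A^\top A$ have their small entries in different positions, so $S\asymp I$. Lemma 1(b) gives
$$\mathcal C\asymp n+\phi^{-2},\qquad\text{whereas}\qquad n\|H^{-1}\|=n\,\phi^{-2}.$$
A link of strength $n^{-1/2}$ leaves the optimal sample complexity at its noiseless order, but multiplies the cost of IV by $n$.

**Random dynamics.** The same gap occurs for typical systems.

**Corollary 1.** Fix $g\in(0,1)$ and let $0\le m\le n$. Let $[A\ \ B]$ have i.i.d. $\mathcal N(0,g^2/n)$ entries, and let the three covariances be deterministic and bounded as in Assumption 1. For large $n$, with probability at least $0.9$, the structural hypotheses of Theorems 1–3 hold and
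$$\|S^{-1}\|\asymp1,\qquad \mathcal C\asymp\frac{n^2}{m+1},\qquad \|H^{-1}\|\asymp\frac{n^2}{(m+1)^2},\qquad \mathcal F\asymp n^2,$$
with constants that also depend on $g$. For such a system:

1. For all $\epsilon$ below a constant, the local sample complexity in operator norm is $\tilde\Theta\big(n^2/((m+1)\epsilon^2)\big)$.
2. Every IV estimator of Proposition 1 has asymptotic squared error $\gtrsim n^3/((m+1)^2T)$.
3. The two-sided estimator has $\|\hat A-A\|_F^2=\tilde{\mathcal O}(n^2/T)$ as soon as $T\ge c_1\ell^3n$.

*Proof.* Bai and Yin [17] show that $\limsup_n\|A^k\|\le(k+1)g^k$ almost surely for each fixed $k$. Taking $k$ with $(k+1)g^k<1$ gives the stability bound. The bound on $\|B\|$ follows from (G2).

For a $p\times p$ matrix with i.i.d. $\mathcal N(0,1/p)$ entries, the $j$-th smallest singular value is of order $j/p$ simultaneously for all $j$. This holds with any prescribed probability below one, with constants depending on that probability [18], [19]. Applied to $A$, it gives $h_k\gtrsim k^2/n^2$ and $\sigma_{\lceil n/2\rceil}(A)\gtrsim1$. Applied to $[A\ \ B]$ with $m$ Gaussian rows appended, it gives $h_k\lesssim(k+m)^2/n^2$ by interlacing. In the same sense, [19] gives
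$$h_1\gtrsim(\sqrt{n+m}-\sqrt{n-1})^2/n\gtrsim(m+1)^2/n^2.$$
Hence $h_k\asymp(k+m)^2/n^2$ for all $k$.

It remains to bound $S$ from below. For a fixed unit vector $b$, the vectors $A^\top b$ and $\Pi_{b^\perp}A\Sigma_wb$ consist of $2n-1$ independent Gaussian coordinates of variance $\gtrsim1/n$. Thus $\mathbb P(b^\top Sb\le\zeta^2)\le(c\zeta)^{2n-1}$. Since $\|S\|\lesssim1$ with high probability, it suffices to check a net of size $(c/\zeta)^n$. A small constant $\zeta$ gives $S\gtrsim I$ with probability tending to one. Lemma 1(b) now gives $\mathcal C\asymp\sum_k1/h_k\asymp n^2/(m+1)$. Also $m\|H^{-1}\|\lesssim\mathcal C$, so the three conclusions follow from Theorems 1–3 and Proposition 1. ∎

## VI. Conclusion

The cost of unknown observation noise is governed by the quantity $\mathcal C$ in (3). It is smaller than the cost of IV when the directions that the past predicts poorly are still visible in the future, as happens for random systems.

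The analysis uses Gaussian noise and the independence of process and observation noise, which underlies (4). We have not optimized the logarithms or the dependence on $\psi$ and $\rho$. The sharp complexity remains open for accuracies coarser than $\|S^{-1}\|^{-1/2}$, for systems with inputs whose matrix $A$ is close to low rank, and in the range where the many-instrument term dominates.

## Appendix I. Proofs for Section II

**Proof of Lemma 1.** (a) We have $\Gamma\Gamma^\top=AP^2A^\top\asymp AA^\top$. By (2), every vector $b$ satisfies
$$\|\Gamma b-A\Sigma_wb\|=\|A(APA^\top+B\Sigma_uB^\top)b\|\lesssim\sqrt{b^\top Hb}.$$
Hence $S\asymp S_0$. By the min–max principle, each $s_k$ changes by at most a constant factor, and so does each term of (3).

(b) The bottom $k$ eigenvectors of $H$ span a $k$-dimensional space. The inequality $s_k\,b^\top Sb\le b^\top Hb$ holds on a space of dimension $n-k+1$. A unit vector in their intersection shows that $\|(H+s_kS)^{-1}\|\ge1/(2h_k)$. Summing gives $\mathcal C\ge\frac12\operatorname{tr}H^{-1}$. The other three bounds follow from $H\preceq H+s_kS\preceq2S$, from $H+s_kS\succeq s_kS$, and from $\sum_k1/s_k=\operatorname{tr}(H^{-1}S)$.

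(c) We have $d_\lambda=\sum_k\lambda/(\lambda+s_k)\ge\lambda n/2$. Also $H+s_kS\preceq\frac{\lambda+s_k}{\lambda}K_\lambda$, so
$$\frac\lambda{\lambda+s_k}\|K_\lambda^{-1}\|\le\|(H+s_kS)^{-1}\|.$$
Summing over $k$ finishes the proof. ∎

**Proof of Proposition 1.** Let $b$ be a unit vector with $b^\top Hb=1/\|H^{-1}\|$, and put $\xi_t=i_t^\top(\mathbb E\hat z_ti_t^\top)^{-1}(b;0)$. Then $\mathbb E[\hat x_t\xi_t]=b$. Since $w_{t-1}$ and $\eta_t$ are independent of $i_t$,
$$1=\mathbb E\big[b^\top(Ax_{t-1}+Bu_{t-1})\,\xi_t\big]\lesssim\sqrt{b^\top Hb\cdot\mathbb E\xi_t^2}.$$
Thus $\mathbb E\xi_t^2\gtrsim\|H^{-1}\|$.

The equation error is $w_t+\eta_{t+1}-A\eta_t$. Up to two boundary terms, its sum against $\xi_t$ equals
$$\sum_t\big[\xi_tw_t+(\xi_tI-\xi_{t+1}A)\eta_{t+1}\big].$$
The summands are stationary, ergodic, square-integrable martingale differences for the filtration $\sigma(w_s,\eta_{s+1},u_{s+2}:s\le t)$. Their covariance $\Xi$ satisfies $\Xi\succeq\mathbb E\xi_t^2\,\Sigma_w$. The same decomposition applies to each coordinate of $i_t$.

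The ergodic theorem and the central limit theorem for such martingale differences [16] give
$$\sqrt T(\hat A_{\rm IV}-A)b\ \Rightarrow\ \mathcal N(0,\Xi),\qquad \Xi\gtrsim\|H^{-1}\|I_n.$$
Finally, $\mathbb P(\chi_n^2\ge cn)\ge0.9$ for a small absolute constant $c$ and every $n$. ∎

## Appendix II. Proofs for Section III

**Proof of Lemma 2.** Regress $v$ on $\Pi_Le$. This gives $V=V_0+Q\Pi_LW$, where $V_0$ is independent of $\Pi_LW$, and $Q$ is deterministic with rank at most $r$ and $\|Q\|\lesssim1$. Define
$$D=[\hat M\ \ F],\qquad D_0=[M+V_0\ \ F],\qquad \tilde W=[\Pi_LW\ \ 0],$$
so that $D=D_0+Q\tilde W$. Let $\mathcal R=R+\operatorname{range}Q$, which has dimension at most $2r$. Then
$$\mathcal K:=\{\xi:D\xi\in\mathcal R\}=\{\xi:D_0\xi\in\mathcal R\}.$$
The second description shows that $\mathcal K$ is independent of $\tilde W$. Both $\ker D$ and $\ker D_0$ have codimension at most $2r$ in $\mathcal K$.

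Let $\Pi_0$ project onto $\ker D_0$, and put $\Pi_1=\Pi_{\mathcal K}-\Pi_0$. Both are functions of $V_0$. Write $\operatorname{tr}_1$ for the trace over the first $n+m$ coordinates. Since $\Pi_{\ker D}=I-D^\top\hat K^{-1}D$, every realization satisfies
$$\operatorname{tr}_1\Pi_0\le\operatorname{tr}_1\Pi_{\mathcal K}\le2r+n+m-\operatorname{tr}(\hat M^\top\hat K^{-1}\hat M)=2r+m+\hat d .$$
Condition on $V_0$ and apply (G2) to the first $n+m$ rows of $\Pi_1$ and of $\Pi_0$. With probability at least $1-2e^{-\ell}$,
$$\|\tilde W\Pi_1\|\lesssim\sqrt{(r+\ell)/N},\qquad \|\tilde W\Pi_0\|\lesssim\zeta:=\sqrt{(r+m+\hat d+\ell)/N}.$$

For $b\in R$, put $\xi=D^\top\hat K^{-1}b$. Then $D\xi=b$, so $\xi\in\mathcal K$, and $\|\xi\|^2=b^\top\hat K^{-1}b$. The vector to be bounded is $\tilde W\xi=\tilde W\Pi_1\xi+\tilde W\Pi_0\xi$. Its first part already satisfies the claim.

Since $\Pi_0D_0^\top=0$, we have $\Pi_0\xi=\Pi_0\tilde W^\top Q^\top\hat K^{-1}b$. Moreover, $\|\hat K^{-1}b\|\le\|\hat M^\dagger\|\|\xi\|$. Therefore
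$$\|\tilde W\Pi_0\xi\|\lesssim\min\{\zeta,\ \zeta^2\|\hat M^\dagger\|\}\,\|\xi\|.$$
If $m\le r+\hat d+\ell$, the minimum is $\lesssim\sqrt{(r+\hat d+\ell)/N}$. Otherwise $\zeta^2\le2m/N$, and it is $\lesssim\theta$. ∎

**Proof of Lemma 3.** We add the noise continuously, as for Wishart processes [20]. We control operator norms by a trace power and a stopping time, a device familiar from stochastic localization [21].

Let $M$ have $p$ columns, and write the column covariance of $V$ as $\nu^2\Omega$ with $0\preceq\Omega\preceq I$. Let $G_s$ be a standard $n\times p$ Brownian motion. Put
$$M_s=M+\Omega^{1/2}G_s,\qquad J=(M_sM_s^\top+\Lambda)^{-1},\qquad U=JM_sM_s^\top J.$$
Then $M_{\nu^2}$ has the law of $\hat M$. Also $0\preceq U\preceq J$ and $M_s^\top JM_s\preceq I$. Stop at time $\nu^2$, or earlier if $\operatorname{tr}J$ reaches $3\operatorname{tr}K^{-1}$.

Itô's formula gives $dJ=-(dY+dY^\top)+\mathcal D\,ds$, where $dY=J\Omega^{1/2}\,dG_s\,M_s^\top J$ and
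$$\mathcal D=-\big(p-\operatorname{tr}M_s^\top JM_s\big)J\Omega J+\operatorname{tr}(\Omega J)\,U+J\Omega U+U\Omega J .$$
The first term is negative semidefinite. Also
$$\|J^{-1/2}(J\Omega U)J^{-1/2}\|\le\|J^{1/2}\Omega J^{1/2}\|\,\|J^{-1/2}UJ^{-1/2}\|\le\|J\|.$$
Hence $\mathcal D\preceq3(\operatorname{tr}J)J$.

For $\Psi\succeq0$, the martingale part of $\operatorname{tr}(\Psi\,dJ)$ has quadratic variation rate
$$4\|M_s^\top J\Psi J\Omega^{1/2}\|_F^2\le4\|J\|\,\|J^{1/2}\Psi J^{1/2}\|_F^2\le4(\operatorname{tr}J)(\operatorname{tr}\Psi J)^2. \tag{14}$$
Thus, for fixed nonzero $\Psi\succeq0$, the process $\log\operatorname{tr}(\Psi J)$ has drift at most $3\operatorname{tr}J$ and quadratic variation rate at most $4\operatorname{tr}J$.

Now let $q=\lceil\ell\rceil\ge2$. The quadratic covariations satisfy
$$(dJ)^2\preceq2(dY\,dY^\top+dY^\top dY)\preceq2\big[(\operatorname{tr}J)J^2+(\operatorname{tr}J^2)J\big]ds.$$
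For symmetric $E$ and $a,b\ge0$, diagonalizing $J$ shows that $\operatorname{tr}(J^aEJ^bE)\le\operatorname{tr}(J^{a+b}E^2)$. The second-order Itô term of $\operatorname{tr}J^q$ is therefore at most
$$q^2\big[\operatorname{tr}J\operatorname{tr}J^q+\operatorname{tr}J^2\operatorname{tr}J^{q-1}\big]ds\le2q^2\operatorname{tr}J\operatorname{tr}J^q\,ds.$$
The last step uses the log-convexity of $a\mapsto\operatorname{tr}J^a$. Combine this with the bound on $\mathcal D$ and with (14) for $\Psi=qJ^{q-1}$. The process $q^{-1}\log\operatorname{tr}J^q$ then has drift at most $(2q+3)\operatorname{tr}J$ and quadratic variation rate at most $4\operatorname{tr}J$.

Consider the three processes $\log\operatorname{tr}J$, $\log\operatorname{tr}(\Lambda J)$ and $q^{-1}\log\operatorname{tr}J^q$, omitting the second if $\Lambda=0$. Before stopping, $\int\operatorname{tr}J\,ds\le0.03/\ell$. Each process therefore has total drift at most $1/2$ and quadratic variation at most $0.12/\ell$. By the exponential martingale inequality, its martingale part exceeds $1/2$ at some time with probability at most $\exp(-\ell/0.96)\le e^{-\ell}$.

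Outside these events, each process increases by at most 1. So $\operatorname{tr}J$ grows by at most a factor $e<3$, and early stopping does not occur. This proves the two trace bounds. Finally, $\|\hat K^{-1}\|\le e\,n^{1/q}\|K^{-1}\|\le9\|K^{-1}\|$. ∎

**Proof of Theorem 2.** Since $\|S^{-1}\|\gtrsim1$, Steps 1 and 2 of Section III-C apply. By (G2), $\|V\|^2\lesssim(n+m+\ell)/N$ in every batch, which is at most a small multiple of $1/\|S^{-1}\|$. With (8), this gives $\hat M_3\hat M_3^\top+\hat\Gamma^\top\hat\Gamma\gtrsim S$. Hence
$$\|\hat K^{-1}\|\lesssim\|S^{-1}\|/\lambda. \tag{15}$$

We show that both blocks in a round of dimension $r$ have squared operator-norm error
$$\lesssim\ell\,\|S^{-1}\|\,\mathcal F/(rN). \tag{16}$$
Block errors never exceed $3\psi$. We may therefore assume that $N$ is at least a large multiple of $\ell\mathcal F/r$.

Put $\mu=c_0\,r(r+m)/\mathcal F$ for a small constant $c_0$. Since $\mathcal F\gtrsim(n+m)^2$, we have $\mu\lesssim r/n\le1$. Since $h_k\ge(k+m)^2/\mathcal F$,
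$$\mu\operatorname{tr}(H+\mu I)^{-1}\le\int_m^\infty\frac{\mu\mathcal F\,dx}{x^2+\mu\mathcal F}\le\min\Big\{\frac{\mu\mathcal F}{m},\ \frac\pi2\sqrt{\mu\mathcal F}\Big\}\lesssim\sqrt{c_0}\,r.$$
Our assumption on $N$ allows us to apply Lemma 3 with $\Lambda=\mu I$. For small $c_0$, it gives
$$\mu\operatorname{tr}(\hat M_j\hat M_j^\top+\mu I)^{-1}\le r/4,\qquad j=1,2,3. \tag{17}$$
Thus at most $r'$ eigenvalues of $\hat M_j\hat M_j^\top$ are at most $\mu$. It follows that $\alpha^2,\beta^2\lesssim1/\mu$, so $\lambda\gtrsim\mu\gtrsim1/N$ and $\lambda\ge T^{-2}$. Using $\theta\le\sqrt{m/N}$ in (9) proves (16) for the forward block.

For the backward block, the map $\Lambda\mapsto\operatorname{tr}[\Lambda(\hat M_3\hat M_3^\top+\Lambda)^{-1}]$ is increasing in the Loewner order. Choose a constant $c$ with $\hat\Gamma^\top\hat\Gamma\preceq cI$ and $c\lambda\ge\mu$. Then (17) gives
$$\hat d\le c\lambda\operatorname{tr}(\hat M_3\hat M_3^\top+\mu I)^{-1}\lesssim\lambda r/\mu.$$
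By (10), (15) and $n\lesssim r/\mu$, the squared backward error is $\lesssim\|S^{-1}\|(r+m+\ell)/(\mu N)$. This proves (16).

Each block error has rank at most $r$, so its squared Frobenius norm is $\lesssim\ell\|S^{-1}\|\mathcal F/N$. The $\mathcal O(\ell)$ blocks are orthogonal in the Frobenius inner product. Adding them and using $N\gtrsim T/\ell^2$ proves the theorem. ∎
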